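# A direct proof of the metric inequality characterization of Asplund spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ngai and Théra characterized Asplund spaces among Banach spaces by either of two properties of finite families of closed sets. The first is that the normal qualification condition, with sequential normal compactness of all sets but one, implies the metric inequality. The second is that the metric inequality implies the intersection formula for limiting Fréchet normal cones. We give a short proof of this theorem from the definition of an Asplund space. It needs no fuzzy sum rule, separable reduction, smooth variational principle, or smooth or rough renorming. As an application, we recover their chain rules under the original hypotheses.

*Mathematics Subject Classification.* 49J52, 46B20.

*Key words and phrases.* Asplund space, Fréchet normal, metric inequality, intersection formula, chain rule.

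## 1. Introduction

Let $S_1,\dots,S_n$ be closed subsets of a real Banach space $X$, and let $\bar x\in S:=S_1\cap\dots\cap S_n$. Write $d_C$ for the distance to a set $C$. The *metric inequality* holds at $\bar x$ if, for some $a>0$,

$$
d_S(x)\le a\big(d_{S_1}(x)+\dots+d_{S_n}(x)\big)\quad\text{for all }x\text{ near }\bar x. \tag{MI}
$$

This condition, now also called subtransversality, was used by Ioffe [11] as a basis for subdifferential calculus. Ngai and Théra [19, Theorem 3.8] proved that the usual dual criterion for (MI) is valid exactly in Asplund spaces, and that the same is true of the passage from (MI) to the intersection formula. Our aim is a simpler proof of their theorem, which is stated in full as Theorem 3.2 below.

The proof in [19] rests on Fabian's fuzzy sum rule [5], as do later treatments such as [14] and [22]. Most of the difficulty lies in that rule. The proofs known to us, of the rule or of the equivalent extremal principle, have four stages:

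- showing that separable subspaces have separable duals;
- constructing Fréchet smooth norms on these subspaces;
- applying a variational principle there, usually that of [1];
- returning to $X$ by separable reduction.

See [5], [16, Chapter 2] and the streamlined reduction in [2]. For the converse implications, [19] uses a further theorem, the existence of a rough norm on every non-Asplund space [3].

We dispense with all of these. We construct Fréchet normals directly, by differentiating a sublinear function and iterating on nested balls (Proposition 2.4). Applied in a norm of the form $Kd_L+\epsilon\|\cdot\|$, where $L$ is a subspace, this statement about a single set gives both direct implications. No sum rule and no subdifferential of a distance function is needed. Both converse implications come from one convex function, supplied by the definition of a non-Asplund space. Apart from basic functional analysis and elementary facts on convex functions, the only result we use without proof is Ekeland's principle.

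Section 2 contains the definitions and the construction of normals, and Section 3 proves the theorem. Section 4, which is not needed for that proof, derives the chain rules of [19]. Borrowed ideas are credited where they occur.

## 2. Basic definitions and Fréchet normals

We write $B(x,r)$ for the closed ball. Let $C\subset X$ be closed and let $x\in C$. The *Fréchet normal cone* $N^F(C,x)$ consists of the $x^*\in X^*$ such that

$$
\langle x^*,z-x\rangle\le o(\|z-x\|)\quad\text{as }z\to x,\ z\in C.
$$

The *limiting Fréchet normal cone* $\hat N(C,x)$ consists of the weak\* limits of sequences $x_k^*\in N^F(C,x_k)$ with $x_k\to x$ in $C$. The set $C$ is *sequentially normally compact* at $x$ if every such sequence with weak\* limit $0$ tends to $0$ in norm.

Recall (see [20, Chapter 1]) that a Lipschitz convex function $f:X\to\mathbb R$ is Fréchet differentiable at $x$ if and only if

$$
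\inf_{t>0}\ \sup_{\|h\|\le t}\frac{f(x+h)+f(x-h)-2f(x)}{t}=0. \tag{2.1}
$$

The left side is nonnegative and upper semicontinuous in $x$, so these points form a $G_\delta$ set.

The space $X$ is *Asplund* if this set is dense for every such $f$. This is the usual definition, since a lower semicontinuous convex function agrees, near each interior point of its domain, with a Lipschitz convex function on $X$. All these notions, as well as (MI), are unchanged when the norm is replaced by an equivalent one.

The first lemma is classical (cf. [10], [18]). We include the standard short arguments.

**Lemma 2.1.** *Let $X$ and $Y$ be Asplund spaces. Then:*

*(i) $X\times Y$ is Asplund;*

*(ii) every bounded sequence $(x_k^*)$ in $X^*$ has a weak\* convergent subsequence.*

*Proof.* (i) Let $f$ be Lipschitz and convex on $X\times Y$. By (2.1), the points where $f$ has a partial Fréchet derivative in the first variable form a $G_\delta$ set, which is dense in each $X\times\{y\}$. The same applies to the second variable. By Baire's theorem, both partial derivatives exist at a dense set of points $z$. At such a point, the convex function $q(w):=f(z+w)+f(z-w)-2f(z)$ satisfies

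$$
2q(h,k)\le q(2h,0)+q(0,2k)=o(\|h\|+\|k\|),
$$

so (2.1) holds.

(ii) The Lipschitz convex function $p(x):=\limsup_k\langle x_k^*,x\rangle$ has a derivative $x^*$ at some point $e$. Along a subsequence with $\langle x_k^*,e\rangle\to p(e)$, we have

$$
\limsup_k\langle x_k^*,h\rangle\le \frac{p(e+th)-p(e)}{t}\qquad(h\in X,\ t>0).
$$

Letting $t\downarrow0$ for both $h$ and $-h$ gives $\langle x_k^*,h\rangle\to\langle x^*,h\rangle$. $\square$

The next lemma is a weak form of the $\epsilon$-differentiability lemma of Fabian and Preiss (see [6], [8]). The use of an extremal slope goes back to Fitzpatrick [9].

**Lemma 2.2.** *Let $X$ be Asplund, let $F:X\to\mathbb R$ be $\lambda$-Lipschitz, let $U$ be an open ball and let $\epsilon>0$. There are $u\in U$, $r\in(0,\epsilon)$ and $u^*\in X^*$ with $\|u^*\|\le\lambda$ such that*

$$
F(u+h)-F(u)\le\langle u^*,h\rangle+\epsilon r\quad\text{whenever }\|h\|\le r.
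$$

*Proof.* Put

$$
p(h):=\sup\Big\{\frac{F(v+th)-F(v)}{t}:\ t>0,\ v\in U,\ v+th\in U\Big\}.
$$

One of the two halves of a segment has a difference quotient at least as large as that of the whole segment. By repeated bisection, we can therefore make $t$ arbitrarily small without decreasing the quotient, while the endpoints stay in a fixed compact subset of $U$.

Do this for a quotient in the direction $h+k$. Eventually the intermediate point $v+th$ also lies in $U$, and it follows that $p(h+k)\le p(h)+p(k)$. Since $p$ is positively homogeneous and $|p|\le\lambda\|\cdot\|$, it is convex and $\lambda$-Lipschitz.

Let $u^*$ be the Fréchet derivative of $p$ at some point $e$. Then $\|u^*\|\le\lambda$, and there is $\delta>0$ such that

$$
p(e+h)\le p(e)+\langle u^*,h\rangle+\epsilon\delta/2\qquad(\|h\|\le\delta).
$$

Choose $v$ and $u=v+te$ in $U$, with $t>0$, such that

$$
F(u)-F(v)\ge t\,p(e)-\epsilon t\delta/2.
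$$

By bisection, we may assume that $r:=t\delta<\epsilon$ and $B(u,r)\subset U$. For $\|h\|\le r$,

$$
F(u+h)-F(v)\le t\,p(e+h/t)\le t\,p(e)+\langle u^*,h\rangle+\epsilon r/2.
$$

Subtract the preceding inequality from this one. $\square$

We pass from functions to sets through the classical Lipschitz envelope. If $x^*$ is bounded above on a nonempty set $D$ and $\lambda>0$, then

$$
F(u):=\sup_{z\in D}\big(\langle x^*,z\rangle-\lambda\|z-u\|\big) \tag{2.2}
$$

is finite and $\lambda$-Lipschitz. If $y\in D$ attains this supremum to within $\eta$, then

$$
\langle x^*,z-y\rangle\le F(u+z-y)-F(u)+\eta\qquad(z\in D), \tag{2.3}
$$

because $F(u+z-y)\ge\langle x^*,z\rangle-\lambda\|y-u\|$. This translation argument is familiar for distance functions; see [21] and [19, Lemma 3.6].

**Lemma 2.3.** *Let $X$ be Asplund, $x\in D\subset X$, $x^*\in X^*$ and $\lambda,\rho,\epsilon>0$. Suppose that*

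$$
\sigma:=\sup_{z\in D}\langle x^*,z-x\rangle<\lambda\rho.
$$

*Then there are $y\in D$, $y^*\in X^*$ and $r\in(0,\epsilon)$ such that $\|y-x\|<\rho$, $\|y^*-x^*\|\le\lambda$, and*

*(a) $\langle x^*,z-y\rangle\le\lambda\|z-y\|+\epsilon r$ for all $z\in D$;*

*(b) $\langle y^*,z-y\rangle\le2\epsilon r$ for all $z\in D\cap B(y,r)$.*

*Proof.* We may assume that $x=0$ and, after decreasing $\epsilon$, that $\sigma+2\lambda\epsilon+\epsilon^2<\lambda\rho$. Apply Lemma 2.2 to the function (2.2), with $U=\{u:\|u\|<\epsilon\}$, to obtain $u$, $r$ and $u^*$. Put $y^*:=x^*-u^*$, and let $y\in D$ attain the supremum defining $F(u)$ to within $\epsilon r$.

Inequality (2.3) gives (a) by the Lipschitz property of $F$, and (b) by Lemma 2.2. Finally, $F(u)\ge-\lambda\|u\|$, so $\lambda\|y-u\|\le\sigma+\lambda\|u\|+\epsilon r$. Hence $\lambda\|y\|\le\sigma+2\lambda\epsilon+\epsilon^2<\lambda\rho$. $\square$

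We now iterate. Part (b) starts the next step on a smaller ball, and part (a) controls the region left behind.

**Proposition 2.4.** *Let $C$ be a closed subset of an Asplund space $X$. Let $x\in C$, $x^*\in X^*$ and $r>0$ satisfy*

$$
\langle x^*,z-x\rangle\le r\quad\text{for all }z\in C\cap B(x,r).
$$

*Then there are $y\in C\cap B(x,r)$ and $y^*\in N^F(C,y)$ with $\|y^*-x^*\|\le5$.*

*Proof.* Put $\lambda_k:=2^{-k}$. Starting from $(x_1,x_1^*,r_1):=(x,x^*/5,r)$, we construct points $x_k\in C$, functionals $x_k^*$ and balls $B_k:=B(x_k,r_k)$ such that

$$
\sup_{z\in C\cap B_k}\langle x_k^*,z-x_k\rangle<\lambda_k^2r_k. \tag{2.4}
$$

Given the $k$-th triple, apply Lemma 2.3 with

$$
D=C\cap B_k,\qquad\lambda=\lambda_k,\qquad\rho=\lambda_kr_k,\qquad\epsilon=\min\{r_k/2,\ \lambda_{k+1}^2/3\}.
$$

The resulting triple satisfies

$$
\|x_{k+1}-x_k\|<\lambda_kr_k,\qquad\|x_{k+1}^*-x_k^*\|\le\lambda_k,\qquad r_{k+1}<r_k/2.
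$$

Thus $B_{k+1}\subset\operatorname{int}B_k$, and (b) gives (2.4) for $k+1$.

The sequences $(x_k)$ and $(x_k^*)$ converge in norm to some $y\in C\cap\bigcap_k\operatorname{int}B_k$ and $w^*\in X^*$, with

$$
\|y-x_{k+1}\|\le\lambda_kr_{k+1},\qquad\|w^*-x_k^*\|\le2\lambda_k.
$$

Each $z\in C\cap B_1$ other than $y$ lies in exactly one set $B_k\setminus B_{k+1}$, and $k\to\infty$ as $z\to y$. Put $R:=\|z-x_{k+1}\|>r_{k+1}$. Then $\|y-x_{k+1}\|\le\lambda_kR\le R/2$, so $R\le2\|z-y\|$. Moreover, (a) gives $\langle x_k^*,z-x_{k+1}\rangle\le2\lambda_kR$. Therefore

$$
\begin{aligned}
\langle w^*,z-y\rangle
&=\langle x_k^*,z-x_{k+1}\rangle+\langle w^*-x_k^*,z-x_{k+1}\rangle+\langle w^*,x_{k+1}-y\rangle\\
&\le(4+\|w^*\|)\lambda_kR\ \le\ 2(4+\|w^*\|)\lambda_k\|z-y\|.
\end{aligned}
$$

Hence $w^*\in N^F(C,y)$. Since $\|w^*-x^*/5\|\le1$, we can take $y^*:=5w^*$. $\square$

**Remark 2.5.** Statements of this Bishop–Phelps type are known consequences of the fuzzy sum rule; see [7] and [16, Chapter 2]. Our contribution is the direct proof. Iteration of approximate derivatives also underlies the much harder theorem of Preiss on Fréchet differentiability of Lipschitz functions (see [15]). Here only a one-sided estimate is wanted, so we can take a new envelope at each step, and its small Lipschitz constant controls all intermediate scales.

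## 3. Metric inequality and intersection formulae

Proposition 2.4 holds in every equivalent norm. We can therefore make the approximation accurate along a prescribed subspace.

**Lemma 3.1.** *Let $C$ be a closed subset and $L$ a linear subspace of an Asplund space $X$. Let $v\in C$, $v^*\in X^*$, $K\ge0$ and $\epsilon>0$ satisfy*

$$
\langle v^*,z-v\rangle\le Kd_L(z-v)+\epsilon\|z-v\|\quad\text{for all }z\in C\text{ near }v.
$$

*Then there are $y\in C\cap B(v,\epsilon)$ and $y^*\in N^F(C,y)$ such that*

$$
\|y^*-v^*\|\le5(K+\epsilon),\qquad\|(y^*-v^*)|_L\|\le5\epsilon.
$$

*Proof.* Apply Proposition 2.4, with $r$ small, in the equivalent norm $Kd_L+\epsilon\|\cdot\|$. It gives $|\langle y^*-v^*,h\rangle|\le5(Kd_L(h)+\epsilon\|h\|)$ for all $h$. $\square$

We use Ekeland's principle [4] in the following form. If $\phi\ge0$ is continuous on a closed subset $P$ of a Banach space, $w\in P$, $\lambda,\rho>0$ and $\phi(w)\le\lambda\rho$, then some $v\in P\cap B(w,\rho)$ minimizes $\phi+\lambda\|\cdot-v\|$ on $P$.

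**Theorem 3.2** (Ngai–Théra [19, Theorem 3.8]). *For a Banach space $X$, the following are equivalent.*

*1) $X$ is Asplund.*

*2) Closed sets $S_1,\dots,S_n\subset X$ satisfy (MI) at a common point $\bar x$ whenever all but one of them are sequentially normally compact at $\bar x$ and*

$$
x_i^*\in\hat N(S_i,\bar x)\ (1\le i\le n),\quad\sum_{i=1}^nx_i^*=0\quad\Longrightarrow\quad x_1^*=\dots=x_n^*=0. \tag{3.1}
$$

*3) Whenever closed sets $S_1,\dots,S_n\subset X$ satisfy (MI) at a common point $\bar x$,*

$$
\hat N(S_1\cap\dots\cap S_n,\bar x)\subset\hat N(S_1,\bar x)+\dots+\hat N(S_n,\bar x). \tag{3.2}
$$

*Proof.* Suppose first that $X$ is Asplund. By Lemma 2.1(i), so is $X^n$, which we equip with the maximum norm. Put

$$
S:=\bigcap_iS_i,\qquad P:=\prod_iS_i,\qquad Jx:=(x,\dots,x),\qquad\Delta:=J(X).
$$

For $y^*=(y_1^*,\dots,y_n^*)$, we have $\|y^*|_\Delta\|=\|\sum_iy_i^*\|$. The components of a Fréchet normal to $P$ are Fréchet normals to the $S_i$. Lemma 2.1(ii) thus gives the following fact.

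$(\ast)$ *A bounded sequence of Fréchet normals to $P$, at points tending to $J\bar x$, has a subsequence converging weak\* to an element of $\prod_i\hat N(S_i,\bar x)$.*

**1) ⇒ 2).** Suppose that the hypotheses of 2) hold and that (MI) fails. For each $\epsilon\in(0,1/2)$, there is $x\in B(\bar x,\epsilon)$ with $\sum_id_{S_i}(x)<\epsilon d$, where $d:=d_S(x)\in(0,\epsilon]$. Choose $w\in P$ with $\|w-Jx\|<\epsilon d$. Ekeland's principle, applied to $d_\Delta$, gives $v\in P\cap B(w,d/2)$ such that

$$
d_\Delta(v)\le d_\Delta(z)+2\epsilon\|z-v\|\qquad(z\in P). \tag{3.3}
$$

We have $\|v-Jx\|<d$, whereas $P\cap\Delta=J(S)$ is at distance $d$ from $Jx$. Hence $v\notin\Delta$.

On $L:=\Delta+\mathbb Rv$, the linear functional $Ju+tv\mapsto t\,d_\Delta(v)$ has absolute value $d_\Delta$ and norm $1$. Extend it to a functional $v^*$ of norm $1$ on $X^n$. The function $d_\Delta-|v^*|$ is $2$-Lipschitz and vanishes on $L$, so it is at most $2d_L$. Since $v^*$ is positive near $v$, inequality (3.3) yields

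$$
\langle-v^*,z-v\rangle\le2d_L(z-v)+2\epsilon\|z-v\|\quad\text{for }z\in P\text{ near }v.
$$

Lemma 3.1 gives $y\in P\cap B(J\bar x,4\epsilon)$ and $y^*\in N^F(P,y)$ with $\|y^*+v^*\|\le15$ and $\|(y^*+v^*)|_L\|\le10\epsilon$. As $\|v^*|_L\|=1$ and $v^*|_\Delta=0$, it follows that

$$
1-10\epsilon\le\|y^*\|\le16,\qquad\Big\|\sum_iy_i^*\Big\|\le10\epsilon. \tag{3.4}
$$

Let $\epsilon\to0$. By $(\ast)$ and (3.1), these normals tend weak\* to $0$ along a sequence. By sequential normal compactness, all components but one tend to $0$ in norm. So does the remaining one, because the sum does. This contradicts the lower bound in (3.4).

**1) ⇒ 3).** Assume (MI) and let $x^*\in\hat N(S,\bar x)$. Take $x_k\to\bar x$ in $S$ and $x_k^*\in N^F(S,x_k)$ converging weak\* to $x^*$. Then $M:=\sup_k\|x_k^*\|$ is finite. Fix $k$ so large that the inequality in (MI) holds near $x_k$.

For $z\in P$, we have $d_{S_i}(z_1)\le\|z_1-z_i\|\le2d_\Delta(z)$. Hence, for $z\in P$ near $Jx_k$, there is $s\in S$ with

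$$
\|z_1-s\|\le2d_S(z_1)\le4na\,d_\Delta(z).
$$

The first inequality also gives $\|s-x_k\|\le3\|z_1-x_k\|$. Write $z_1-x_k=(z_1-s)+(s-x_k)$ and use $x_k^*\in N^F(S,x_k)$. For $z\in P$ close enough to $Jx_k$, we obtain

$$
\langle x_k^*,z_1-x_k\rangle\le4naM\,d_\Delta(z-Jx_k)+\tfrac1k\|z-Jx_k\|.
$$

Apply Lemma 3.1 with $L=\Delta$, $v=Jx_k$ and $v^*=(x_k^*,0,\dots,0)$. As $k$ varies, this gives a bounded sequence of Fréchet normals to $P$ at points tending to $J\bar x$. The sum of the components of the $k$-th normal is within $5/k$ of $x_k^*$. By $(\ast)$, $x^*\in\sum_i\hat N(S_i,\bar x)$.

**2) ⇒ 1) and 3) ⇒ 1).** Suppose that $X$ is not Asplund. Write $X=Y\times\mathbb R$, with the equivalent norm $\|y\|+|t|$. By Lemma 2.1(i), $Y$ is not Asplund. After translation and scaling, there is a convex $1$-Lipschitz function $f$ on $Y$, with $f(0)=0$, which is Fréchet differentiable at no point of some neighborhood $U$ of $0$. Put

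$$
S_1:=\{(y,t):t\le f(y)\}.
$$

Let $(y^*,\mu)\in N^F(S_1,(y,t))$ with $y\in U$. Moving downward shows that $\mu\ge0$. Testing at the points $(y+h,\ t+f(y+h)-f(y))\in S_1$ gives

$$
\langle y^*,h\rangle+\mu\big(f(y+h)-f(y)\big)\le o(\|h\|).
$$

If $\mu>0$, adding the inequalities for $h$ and $-h$ gives (2.1) at $y$, which is impossible. So $\mu=0$, and then $y^*=0$. Consequently $\hat N(S_1,0)=\{0\}$, and $S_1$ is sequentially normally compact at $0$.

To refute 2), take a unit vector $e\in Y$ and the compact curve

$$
S_2:=\{(se,\ f(se)+s^2):0\le s\le1\}.
$$

The hypotheses of 2) hold at $0$, and $S_1\cap S_2=\{0\}$. At the point with parameter $s$, we have $d_{S_1\cap S_2}\ge s$ and $d_{S_1}+d_{S_2}\le s^2$. Thus (MI) fails.

To refute 3), take instead $S_2:=\{0\}\times[0,\infty)$. Again $S_1\cap S_2=\{0\}$. The function $t-f(y)$ is $1$-Lipschitz and nonpositive on $S_1$, so $d_{S_1}(b)\ge\|b\|$ for $b\in S_2$. Hence

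$$
\|z\|\le\|z-b\|+d_{S_1}(b)\le2\|z-b\|+d_{S_1}(z)\qquad(z\in X,\ b\in S_2),
$$

and (MI) holds with $a=2$. The left side of (3.2) is $X^*$, while every element of the right side has nonpositive last coordinate. Thus (3.2) fails. $\square$

**Remark 3.3.** Applying Ekeland's principle on a product of sets is standard (cf. [14]), and the passages to weak\* limits are as in [19]. The last example adapts one of Fabian and Mordukhovich [7], used with a rough norm in [19] and [22]. The curve replaces the separate square-root construction in [19].

## 4. Subdifferential calculus

For a function $f$ finite at $x$, the *Fréchet subdifferential* $\partial^Ff(x)$ consists of the $x^*$ with $f(x+h)-f(x)\ge\langle x^*,h\rangle-o(\|h\|)$. Consider sequences $x_k^*\in\partial^Ff(x_k)$ with $(x_k,f(x_k))\to(x,f(x))$. Their weak\* limits form the *limiting subdifferential* $\hat\partial f(x)$. The weak\* limits of $t_kx_k^*$, with $t_k\downarrow0$, form the *singular subdifferential* $\partial^\infty f(x)$.

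Let $f_1,\dots,f_n:X\to\mathbb R\cup\{+\infty\}$ be finite at $\bar x$. For $i\le m$, assume that $f_i$ is lower semicontinuous and let $G_i$ be its epigraph. For $i>m$, assume that $f_i$ is continuous and let $G_i$ be its graph. Put

$$
D_i(\lambda):=\begin{cases}
\hat\partial(\lambda f_i)(\bar x)&\text{if }\lambda\ne0,\\
\partial^\infty f_i(\bar x)&\text{if }\lambda=0,\ i\le m,\\
\partial^\infty f_i(\bar x)\cup\partial^\infty(-f_i)(\bar x)&\text{if }\lambda=0,\ i>m.
\end{cases}
$$

For $i\le m$, only $\lambda\ge0$ will occur. The union expresses the choice of signs $\tau_i=\pm1$ in [19].

The next lemma collects results of Kruger [13], Ioffe [12], Mordukhovich and Shao [17], and Ngai and Théra [19]. Proposition 2.4 lets us treat graphs and epigraphs together.

**Lemma 4.1.** *If $X$ is Asplund and $(x^*,-\lambda)\in\hat N(G_i,(\bar x,f_i(\bar x)))$, then $x^*\in D_i(\lambda)$.*

*Proof.* Write $f,G$ for $f_i,G_i$. A Fréchet normal to an epigraph at $(x,\alpha)$ has nonpositive last coordinate and is also normal at $(x,f(x))$. By lower semicontinuity, base points tending to $(\bar x,f(\bar x))$ can therefore always be taken on the graph.

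*Step 1. If $(y^*,-\nu)\in N^F(G,(y,f(y)))$ and $\nu\ne0$, then $y^*\in\partial^F(\nu f)(y)$.*

Otherwise there are $c>0$ and nonzero $h_k\to0$ with

$$
\nu\big(f(y+h_k)-f(y)\big)\le\langle y^*,h_k\rangle-c\|h_k\|.
$$

Define $\nu s_k$ to be the left side for a graph and the right side for an epigraph. Then $s_k\to0$, $(y+h_k,f(y)+s_k)\in G$, and $d_k:=\langle y^*,h_k\rangle-\nu s_k\ge c\|h_k\|$. Hence $\|h_k\|+|s_k|=O(d_k)$, which contradicts normality.

*Step 2. A Fréchet normal $(w^*,0)$ to $G$ at a point of the graph is a norm limit of Fréchet normals with nonzero last coordinate, at points tending to that point.*

Translate the point to $0$ and use the sum norm. Given $\epsilon>0$, choose $\delta\in(0,\epsilon)$ with $\langle(w^*,0),z\rangle\le\epsilon\|z\|$ on $D:=G\cap B(0,\delta)$. Let $F_\kappa$ be the envelope (2.2) of this functional on $D$, with slope $\kappa\in\{2\epsilon,3\epsilon\}$.

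Both envelopes vanish at $0$. The point $b:=(0,-\delta/8)$ is at positive distance from $D$, so $F_{3\epsilon}(b)<F_{2\epsilon}(b)$. One of them, say $F=F_\kappa$, is thus nonconstant on the vertical segment $[b,0]$. Being Lipschitz, it has a vertical derivative $\mu$ with $0<|\mu|\le\kappa$ at some point $u$ of this segment.

Introduce the equivalent norm $\|(h,s)\|':=2\kappa\|h\|+|\mu s|/6$. For small $r>0$,

$$
F(u+(h,s))-F(u)\le\mu s+r/2\quad\text{whenever }\|(h,s)\|'\le r.
$$

Let $y\in D$ attain the supremum defining $F(u)$ to within $r/2$. From $F(u)\ge-\kappa\|u\|$ we get $(\kappa-\epsilon)\|y\|\le2\kappa\|u\|+r/2$, so $\|y\|\le\delta/2+r/\kappa$. For small $r$, every $z\in G$ with $\|z-y\|'\le r$ therefore lies in $D$, and (2.3) gives $\langle(w^*,-\mu),z-y\rangle\le r$.

Proposition 2.4, in the norm $\|\cdot\|'$, yields a Fréchet normal $(y^*,-\nu)$ to $G$ at a point of $D$, with $\|y^*-w^*\|\le30\epsilon$ and $|\nu-\mu|\le5|\mu|/6$. In particular $0<|\nu|\le6\epsilon$. This proves Step 2.

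By Step 2, $(x^*,-\lambda)$ is a weak\* limit of Fréchet normals $(x_k^*,-\lambda_k)$ at points $(x_k,f(x_k))\to(\bar x,f(\bar x))$, with $\lambda_k\ne0$. Pass to a subsequence on which $\lambda_k$ has constant sign $\tau$. Step 1 gives $x_k^*\in|\lambda_k|\,\partial^F(\tau f)(x_k)$, and the conclusion follows in the limit. $\square$

**Theorem 4.2** ([19, Theorem 4.10]). *Let $X$ be Asplund and let $f=(f_1,\dots,f_n)$ be as above. Let $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, nondecreasing in each of its first $m$ variables, and finite at $\bar\alpha:=f(\bar x)$. Put $\varphi:=g\circ f$ where all $f_i$ are finite, and $\varphi:=+\infty$ elsewhere. Assume that:*

*(i) all but one of the $G_i$ are sequentially normally compact at $(\bar x,f_i(\bar x))$;*

*(ii) if $\lambda\in\partial^\infty g(\bar\alpha)$, $x_i^*\in D_i(\lambda_i)$ and $\sum_ix_i^*=0$, then $\lambda=0$ and all $x_i^*=0$;*

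*(iii) if $x_k\to\bar x$ and $\varphi(x_k)\to\varphi(\bar x)$, then $f_i(x_k)\to f_i(\bar x)$ for $i\le m$.*

*Then*

$$
\hat\partial\varphi(\bar x)\subset\bigcup_{\lambda\in\hat\partial g(\bar\alpha)}\sum_{i=1}^nD_i(\lambda_i),\qquad
\partial^\infty\varphi(\bar x)\subset\bigcup_{\lambda\in\partial^\infty g(\bar\alpha)}\sum_{i=1}^nD_i(\lambda_i).
$$

*Proof.* In the Asplund space $X\times\mathbb R^n\times\mathbb R$, consider the point $\bar w:=(\bar x,\bar\alpha,\varphi(\bar x))$ and the closed sets

$$
S_0:=X\times\operatorname{epi}g,\qquad S_i:=\{(x,\alpha,\beta):(x,\alpha_i)\in G_i\},\qquad S:=\bigcap_{i=0}^nS_i.
$$

Normals to the cylinders $S_i$ are normals to their bases, completed by zeros. So $S_0$ is sequentially normally compact at $\bar w$, and by (i) so are all but one of $S_1,\dots,S_n$.

A decomposition of $(x^*,0,-\mu)$ in $\sum_{i=0}^n\hat N(S_i,\bar w)$ amounts to

$$
(\lambda,-\mu)\in\hat N(\operatorname{epi}g,(\bar\alpha,g(\bar\alpha))),\qquad
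(x_i^*,-\lambda_i)\in\hat N(G_i,(\bar x,f_i(\bar x))),\qquad x^*=\sum_ix_i^*.
$$

Lemma 4.1 gives $x_i^*\in D_i(\lambda_i)$. Applied to $g$, it gives $\lambda\in\hat\partial g(\bar\alpha)$ when $\mu=1$, and $\lambda\in\partial^\infty g(\bar\alpha)$ when $\mu=0$. In particular, (ii) implies (3.1). By Theorem 3.2, every element of $\hat N(S,\bar w)$ decomposes in $\sum_{i=0}^n\hat N(S_i,\bar w)$.

By the monotonicity of $g$, we have $\beta\ge\varphi(x)$ on $S$. Hence $x^*\in\partial^F\varphi(x)$ implies $(x^*,0,-1)\in N^F(S,(x,f(x),\varphi(x)))$. Passing to limits with (iii), we get $(x^*,0,-1)\in\hat N(S,\bar w)$ for $x^*\in\hat\partial\varphi(\bar x)$, and $(x^*,0,0)\in\hat N(S,\bar w)$ for $x^*\in\partial^\infty\varphi(\bar x)$. Decomposing these normals gives both inclusions. $\square$

When $g$ is locally Lipschitz, $\partial^\infty g(\bar\alpha)=\{0\}$, and Theorem 4.2 reduces to [19, Theorem 4.1].

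## References

[1] Borwein J. M., Preiss D., *A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions*, Trans. Amer. Math. Soc. **303**, 517–527, 1987.

[2] Cúth M., Fabian M., *Asplund spaces characterized by rich families and separable reduction of Fréchet subdifferentiability*, J. Funct. Anal. **270**, 1361–1378, 2016.

[3] Deville R., Godefroy G., Zizler V., *Smoothness and Renormings in Banach Spaces*, Longman, Harlow, 1993.

[4] Ekeland I., *On the variational principle*, J. Math. Anal. Appl. **47**, 324–353, 1974.

[5] Fabian M., *Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss*, Acta Univ. Carolinae Math. Phys. **30**, 51–56, 1989.

[6] Fabian M., Loewen P. D., Wang X., *ε-Fréchet differentiability of Lipschitz functions and applications*, J. Convex Anal. **13**, 695–709, 2006.

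[7] Fabian M., Mordukhovich B. S., *Nonsmooth characterizations of Asplund spaces and smooth variational principles*, Set-Valued Anal. **6**, 381–406, 1998.

[8] Fabian M., Preiss D., *On intermediate differentiability of Lipschitz functions on certain Banach spaces*, Proc. Amer. Math. Soc. **113**, 733–740, 1991.

[9] Fitzpatrick S., *Differentiation of real-valued functions and continuity of metric projections*, Proc. Amer. Math. Soc. **91**, 544–548, 1984.

[10] Hagler J., Sullivan F., *Smoothness and weak\* sequential compactness*, Proc. Amer. Math. Soc. **78**, 497–503, 1980.

[11] Ioffe A. D., *Approximate subdifferentials and applications 3: the metric theory*, Mathematika **36**, 1–38, 1989.

[12] Ioffe A. D., *Proximal analysis and approximate subdifferentials*, J. London Math. Soc. **41**, 175–192, 1990.

[13] Kruger A. Y., *Properties of generalized differentials*, Siberian Math. J. **26**, 822–832, 1985.

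[14] Kruger A. Y., Luke D. R., Thao N. H., *About subtransversality of collections of sets*, arXiv:1611.04787.

[15] Lindenstrauss J., Preiss D., *A new proof of Fréchet differentiability of Lipschitz functions*, J. Eur. Math. Soc. **2**, 199–216, 2000.

[16] Mordukhovich B. S., *Variational Analysis and Generalized Differentiation I*, Springer, Berlin, 2006.

[17] Mordukhovich B. S., Shao Y., *Nonsmooth sequential analysis in Asplund spaces*, Trans. Amer. Math. Soc. **348**, 1235–1280, 1996.

[18] Namioka I., Phelps R. R., *Banach spaces which are Asplund spaces*, Duke Math. J. **42**, 735–750, 1975.

[19] Ngai H. V., Théra M., *Metric inequality, subdifferential calculus and applications*, Set-Valued Anal. **9**, 187–216, 2001. Numbering follows LACO report 2000-13, Université de Limoges.

[20] Phelps R. R., *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Lecture Notes in Math. 1364, Springer, Berlin, 1993.

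[21] Thibault L., *On subdifferentials of optimal value functions*, SIAM J. Control Optim. **29**, 1019–1036, 1991.

[22] Wei Z., Théra M., Yao J.-C., *Subtransversality and strong CHIP of closed sets in Asplund spaces*, arXiv:2309.03408.
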